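# Aggregation of Nonlinear Estimators with Bounded Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation of $M$ estimators of a Gaussian mean in $\mathbb R^n$, with known noise variance $\sigma^2$ and without sample splitting. For nonexpansive affine estimators, the optimal remainder in a sharp oracle inequality is known to be $\sigma^2\log M$. We drop linearity, continuity and boundedness, and assume only that coordinate $i$ of each estimator uses no observation beyond index $i+d-1$. If $d\log M\le n^{1-\eta}$ and $n$ is large, we show that the optimal remainder in expectation is, up to constants depending on $\eta>0$,
$$\sigma^2\log M\cdot\min\Big\{(d+\log n)\log^2\Big(e+\frac{\log^3n}{d}\Big),\ \sqrt{d\log^3n}\Big\}.$$
For causal filters and for coordinatewise rules, this is $\sigma^2\log M\,\log n\,(\log\log n)^2$. The same formula holds for image denoisers with a square receptive field of $d$ pixels. The rate is also attained with exponential deviations when $d\le\log^3n$, but not when $d$ is much larger. Our aggregates come from a minimax argument and are not claimed to be computationally efficient. The main tool is a reverse Poincaré inequality for Gaussian mixtures, with the optimal dependence on the dimension.

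## 1. Introduction

Suppose that we observe $Y\sim\mathcal N(\mu,\sigma^2I_n)$, where $\mu\in\mathbb R^n$ is unknown and $\sigma$ is known. Given estimators $\hat\mu_1,\dots,\hat\mu_M$, *model selection aggregation* asks for an estimator $\hat\mu$ that satisfies a *sharp oracle inequality*
$$\mathbb E\|\hat\mu-\mu\|^2\le\min_{j\in[M]}\mathbb E\|\hat\mu_j-\mu\|^2+\Delta\qquad\text{for all }\mu\in\mathbb R^n,\tag{1.1}$$
with $\Delta$ as small as possible. For deterministic vectors $\hat\mu_j$, the optimal remainder is $\sigma^2\log M$ [Nem00, Tsy03, DRZ12].

In practice the $\hat\mu_j$ are computed from $Y$ itself. Leung and Barron [LB06] proved that the same remainder is attainable for linear projections, and Dalalyan and Salmon [DS12] extended this to families of affine estimators. Dai, Rigollet, Xia and Zhang [DRXZ14], whose paper is our starting point, used $Q$-aggregation to obtain sharp inequalities for affine estimators with high probability. Bellec [Bel18] then removed a trace term from their bound. See [Pen26] for recent results on other types of affine aggregation.

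These proofs rely on the fact that the difference of two affine losses is a quadratic form in the noise. Many common estimators are not affine: thresholding rules, median filters, particle filters and convolutional networks are examples. For Lipschitz estimators, Bellec and Zhang [BZ21] analyze selection by Stein's unbiased risk estimate, with a remainder that can grow as a power of $n$. Nemirovski's randomization [Nem00] applies to all estimators, but it runs them at a larger variance $(1+t)\sigma^2$. This already costs $tn\sigma^2$ for the estimator $Y$, while the aggregation step costs $\sigma^2t^{-1}\log M$. In universal filtering, regret of order $\sqrt{n\log M}$ is known for arbitrary filters on finite alphabets [WOWSM07], and logarithmic regret for linear filters [MW09].

The nonlinear examples above share one feature: each output coordinate sees a limited part of the data, or at least a limited part of the future. We show that this feature alone is enough for a fast rate. Say that an estimator has *look-ahead* $d$ if its $i$th coordinate is a measurable function of $(Y_k)_{k\le i+d-1}$. Writing $\overline{\log}\,x=1\vee\log x$, define
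$$\bar\kappa(d,L)=(d+L)\,\overline{\log}^{\,2}(L^3/d),\qquad \kappa(d,L)=\bar\kappa(d,L)\wedge\sqrt{dL^3}.\tag{1.2}$$
We prove that any $M$ estimators with look-ahead $d$ satisfy (1.1), for a suitable $\hat\mu$, with
$$\Delta=C\sigma^2\,\kappa\big(d,\log(en)\big)\log M.\tag{1.3}$$
When $d\log M\le n^{1-\eta}$ and $n$ is large, we prove a matching lower bound. Thus the dimension enters only through its logarithm. It does have to enter: already for two coordinatewise rules, the remainder is of order $\sigma^2\log n\,(\log\log n)^2$.

Section 2 states the oracle inequalities, the lower bounds and the functional inequality behind them. Section 3 applies them to filters and image denoisers. The proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive numerical constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The density of $\mathcal N(0,vI_d)$ is $\varphi_v$, and $\varphi=\varphi_1$. Mutual information is denoted by $I(\cdot\,;\cdot)$. Multiplying $d$ or $L$ by a constant changes $\kappa$ and $\bar\kappa$ by at most a constant factor, and we use this without comment.

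## 2. Aggregation of nonlinear estimators

An estimator is any measurable map from $\mathbb R^n$ to $\mathbb R^n$. The following condition, with integer parameters $d\le n$ and $r$, is our only assumption on the family $\hat\mu_1,\dots,\hat\mu_M$.

**Condition 1.** *There are $r$ ordered partitions of $[n]$ into blocks of size at most $d$, and a partition $[n]=O_1\cup\d\cup O_r$, with the following property. For all $j\in[M]$, $s\in[r]$ and $i\in O_s$, coordinate $i$ of $\hat\mu_j$ depends only on the observations in the block of the $s$th partition that contains $i$ and in the earlier blocks of that partition.*

The dependence on earlier blocks is unrestricted. Causal filters, and in particular coordinatewise rules, satisfy the condition with $d=r=1$.

### 2.1. Sharp oracle inequalities

Fix a prior $\pi$ on $[M]$ with positive weights.

**Theorem 1.** *Assume Condition 1 and let $L=\log(en)$. There is an estimator $\hat\mu$, obeying the same dependence constraints, such that for all $\mu\in\mathbb R^n$,*
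$$\mathbb E\|\hat\mu-\mu\|^2\le\min_{j\in[M]}\Big\{\mathbb E\|\hat\mu_j-\mu\|^2+Cr\sigma^2\,\kappa(d,L)\log\frac e{\pi_j}\Big\}.$$

The next result has the form of the main theorem of [DRXZ14]. It compares realized losses and holds with high probability.

**Theorem 2.** *Assume Condition 1 and let $L=\log(en)$. There is an estimator $\hat\mu$, obeying the same dependence constraints, such that for all $\mu\in\mathbb R^n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat\mu-\mu\|^2\le\min_{j\in[M]}\Big\{\|\hat\mu_j-\mu\|^2+Cr\sigma^2\,\bar\kappa(d,L)\log\frac{er}{\pi_j\delta}\Big\}.$$

Neither bound involves the size, the variance or the smoothness of the $\hat\mu_j$. For $d\le L^3$ we have $\bar\kappa\asymp\kappa$, so the two theorems give the same rate.

Both are existence results. We build a sequential rule for each prior on $(\mu,j)$ and then apply a minimax argument, so no efficient algorithm is provided. The use of mutual information to bound filtering errors is classical; see [GSV05, NW14]. The potential in the proof of Theorem 2 is modeled on Vovk's aggregating algorithm [Vov98].

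### 2.2. Lower bounds

The lower bounds apply to all estimators $\hat\mu$, whether or not they respect Condition 1 or combine the $\hat\mu_j$.

**Theorem 3.** *Let $M\ge2$ and suppose that $L_*=\log\big(n/(d\log M)\big)$ exceeds a numerical constant. There are estimators $\hat\mu_1,\dots,\hat\mu_M$, each acting separately on consecutive blocks of at most $d$ coordinates, such that for every estimator $\hat\mu$,*
$$\sup_{\mu\in\mathbb R^n}\Big\{\mathbb E\|\hat\mu-\mu\|^2-\min_{j\in[M]}\mathbb E\|\hat\mu_j-\mu\|^2\Big\}\ge c\,\sigma^2\,\kappa(d,L_*)\log M.$$

When $d>L^3$ we have $\bar\kappa\asymp d$ and $\kappa\asymp\sqrt{dL^3}$. For affine estimators, a gap between expectation and deviation is a defect of exponential weights that $Q$-aggregation repairs [DRZ12, DRXZ14]. Here no procedure can repair it.

**Proposition 1.** *For every $d\le n$ there are two estimators, depending only on $Y_1,\dots,Y_d$, such that for every $\hat\mu$ there is a $\mu$ with*
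$$\mathbb P\Big(\|\hat\mu-\mu\|^2\ge\min_{j=1,2}\|\hat\mu_j-\mu\|^2+\frac{\sigma^2d}8\Big)\ge\frac c{\sqrt d}.$$

Hence $\bar\kappa$ in Theorem 2 cannot be replaced by anything smaller than $cd/\log(ed)$. We do not close the remaining factor $\log(ed)$ in the range $d>L^3$.

### 2.3. A reverse Poincaré inequality

The function $\kappa$ is the best constant in a functional inequality. A *pair* on $\mathbb R^d$ consists of a probability measure $P$ and a signed measure $\nu$ with $|\nu|\le P$. For a pair, put
$$p=P*\varphi,\qquad f=\nu*\varphi,\qquad w=f/p,\qquad \chi=\int w^2p,\qquad\mathcal D=\int\|\nabla w\|^2p.$$
Thus $w$ is the posterior mean of a function bounded by one.

**Theorem 4.**

*(i) If $L\ge\log(ed)$, every pair on $\mathbb R^d$ satisfies $\mathcal D\le C\kappa(d,L)(\chi+e^{-L})$.*

*(ii) For all $d\ge1$ and $L\ge C$, there is a pair on $\mathbb R^d$ with $\mathcal D\ge c\,\kappa(d,L)(\chi+e^{-L})$.*

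Inequalities of this kind are used in empirical Bayes theory, where they bound a regret by a squared Hellinger distance. Jiang and Zhang [JZ09] proved one with a cubic logarithmic factor, and Saha and Guntuboyina [SG20] extended it to $\mathbb R^d$. Chen and Wu [CW26] obtained sharper bounds by polynomial approximation, for priors with compact support or exponential tails. The weights in those results differ from ours. Theorem 4 makes no assumption on $P$ and identifies the joint dependence on $d$ and $L$.

## 3. Filters and denoisers

### 3.1. Estimators with bounded look-ahead

Let $\Delta(n,d,M)$ be the infimum of all $\Delta$ such that every family of $M$ estimators with look-ahead $d$ admits an estimator satisfying (1.1).

**Corollary 1.** *Fix $\eta\in(0,1)$. If $M\ge2$, $d\log M\le n^{1-\eta}$ and $n\ge n_0(\eta)$, then, up to constants depending only on $\eta$,*
$$\Delta(n,d,M)\asymp\sigma^2\,\kappa(d,\log n)\log M.$$
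*For $d=1$, the order is the same when the estimators are restricted to be coordinatewise.*

*Proof.* Cut $[n]$ into consecutive intervals $K_1,K_2,\dots$ of length $d$, the last one possibly shorter. Outputs in $K_b$ use only observations in $K_1\cup\dots\cup K_{b+1}$. For odd $b$, use the partition $K_1\cup K_2,\ K_3\cup K_4,\dots$, and for even $b$ use $K_1,\ K_2\cup K_3,\dots$. Condition 1 then holds with $r=2$ and block size at most $2d$, so Theorem 1 gives (1.3). The estimators in Theorem 3 have look-ahead $d$, and $L_*\ge\eta\log n$. $\square$

Table 1 lists the three regimes, with $L=\log n$.

| Estimators | Optimal remainder divided by $\sigma^2\log M$ |
|---|---|
| Affine and nonexpansive [Bel18] | $1$ |
| Look-ahead $1\le d\le L$ | $L\,(\log L)^2$ |
| Look-ahead $L\le d\le L^3$ | $d\,\overline{\log}^{\,2}(L^3/d)$ |
| Look-ahead $d\ge L^3$ | $\sqrt{dL^3}$ |

*Table 1. Optimal rates in expectation, under the assumptions of Corollary 1.*

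### 3.2. Image denoisers

Index the coordinates by a $\sqrt n\times\sqrt n$ grid. Say that a denoiser has *radius* $\rho$ if each output pixel depends only on the pixels within $\ell_\infty$-distance $\rho$ of it. Examples are median filters, non-local means with a bounded search window, and convolutional networks with fixed weights.

**Corollary 2.** *Let $\rho\ge1$ be an integer, $M\ge2$, $\rho^2\log M\le n^{1-\eta}$ and $n\ge n_0(\eta)$. The optimal remainder in (1.1) for $M$ denoisers of radius $\rho$ is of order $\sigma^2\kappa(\rho^2,\log n)\log M$, up to constants depending only on $\eta$.*

*Proof.* Tile the grid by squares of side $2\rho$, and color them with four colors according to the parities of their two indices. Squares of one color remain disjoint after enlargement by $\rho$ on each side. Completing each of these four families with singletons gives Condition 1 with $r=4$ and block size at most $16\rho^2$. For the lower bound, apply Theorem 3 with $d=\rho^2$ on disjoint squares of side $\rho$, which cover at least a quarter of the grid. $\square$

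For $\rho\ge(\log n)^{3/2}$, the remainder is $\sigma^2\rho\,(\log n)^{3/2}\log M$. It is linear in the radius of the receptive field, not in its area.

## Appendix A. Proofs of the main theorems

By scaling we take $\sigma=1$. Throughout, $Z\sim\mathcal N(0,I_d)$ and
$$V=\|Z\|^2-d,\qquad\omega=\sqrt{dL}+L\le C\kappa(d,L).$$
If $Y=X+Z$ has density $p$, with $X$ independent of $Z$, then $\int g\,\nabla^2p=\mathbb E[g(Y)V]$, where $\nabla^2$ denotes the Laplacian. We also use Tweedie's formula $\mathbb E[X|Y]=Y+\nabla\log p(Y)$.

The following consequence of Theorem 4 bounds the gain in squared error from knowing a label by the information that $Y$ carries about it.

**Lemma A.1.** *Let $(X,J)$ take finitely many values in $\mathbb R^d\times[M]$, independently of $Z$. Let $Y=X+Z$ and $L\ge\log(ed)$. Let $\rho_j=\mathbb P(J=j)$, and let $p_j$ be the density of $Y$ given $J=j$. Put $\bar X=\mathbb E[X|Y]$, $\bar X_J=\mathbb E[X|Y,J]$ and*
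$$\Gamma=\mathbb E\|\bar X_J-\bar X\|^2,\qquad\mathcal H=\sum_{j,k}\rho_j\rho_k\int(\sqrt{p_j}-\sqrt{p_k})^2.$$
*Then*
$$\Gamma\le C\kappa(d,L)\big(I(J;Y)+e^{-L}\big)\qquad\text{and}\qquad\Gamma\le C\bar\kappa(d,L)\big(\mathcal H+e^{-L}\big).$$

*Proof.* Let $p=\sum_j\rho_jp_j$ and $h_j=p_j/p$. By Tweedie's formula, $\bar X_J-\bar X=\nabla\log h_J(Y)$, so
$$\Gamma=\sum_j\rho_j\int p\,\|\nabla h_j\|^2/h_j.$$
Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ is the contribution of the sets $\{1/2\le h_j\le2\}$. Put $\mathcal H_0=\sum_j\rho_j\int p(\sqrt{h_j}-1)^2$. Then $\mathcal H_0\le I(J;Y)$, and $\mathcal H_0\le\mathcal H$ by convexity.

*The central part.* Let $P$ and $P_j$ be the laws of $X$ and of $X$ given $J=j$. For the pair $\big((P_j+P)/2,(P_j-P)/2\big)$ we have $w=(h_j-1)/(h_j+1)$, so that
$$\mathcal D=2\int p\,\frac{\|\nabla h_j\|^2}{(1+h_j)^3},\qquad\chi=\frac12\int p\,\frac{(h_j-1)^2}{h_j+1}\le\int p(\sqrt{h_j}-1)^2.$$
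Theorem 4(i) gives $\Gamma_0\le C\kappa(\mathcal H_0+e^{-L})$.

*The second inequality.* The event $\mathcal E=\{h_J(Y)\notin[1/2,2]\}$ has probability at most $C\mathcal H_0$, because $h\le C(\sqrt h-1)^2$ outside $[1/2,2]$. Moreover $\bar X_J-\bar X=\mathbb E[Z|Y]-\mathbb E[Z|Y,J]$. Lemma C.1(iii) therefore gives
$$\Gamma_1=\mathbb E\big[\|\bar X_J-\bar X\|^2\mathbf 1_{\mathcal E}\big]\le C(d+L)(\mathcal H_0+e^{-L}).$$
This proves the second inequality.

*The first inequality.* Let $\tilde h_j$ be $h_j$ clipped to $[1/2,2]$. Two integrations by parts give
$$\int_{\{h_j\notin[1/2,2]\}}p\,\frac{\|\nabla h_j\|^2}{h_j}=-\int\log(h_j/\tilde h_j)\,\nabla^2p_j+\int(h_j-\tilde h_j)\,\nabla^2p.$$
Hence $\Gamma_1=-\mathbb E[\zeta V]+\mathbb E[\xi V]$, where
$$\zeta=\log(h_J/\tilde h_J)(Y),\qquad\xi=\sum_j\rho_j(h_j-\tilde h_j)(Y)=1-\sum_j\rho_j\tilde h_j(Y).$$
Both $h|\log(h/\tilde h)|$ and $|h-\tilde h|$ are at most $C(h\log h-h+1)$. Thus $\mathbb E|\zeta|+\mathbb E|\xi|\le CI(J;Y)$, and also $|\xi|\le1$.

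Since $V$ is centered and independent of $(X,J)$, we may replace $\zeta$ by $\zeta_0=\zeta-\mathbb E[\zeta|X,J]$. We have $\mathbb E|\zeta_0|\le2\mathbb E|\zeta|$, and the Gaussian Poincaré inequality gives $\mathbb E\zeta_0^2\le\Gamma\le d$. Lemma C.1(ii), applied to $\zeta_0$ and $\xi$, yields $\Gamma_1\le C\omega I(J;Y)+Ce^{-L}$. $\square$

### A.1. Proof of Theorem 1

Fix one of the $r$ partitions, with blocks $I_1,\dots,I_B$, and let $O$ be the corresponding set of coordinates. Let $\|\cdot\|_O$ be the Euclidean norm of the restriction to $O$. Write $Y_{\le b}$ for the observations in the first $b$ blocks, and similarly $Y_{<b}$. Call a map $a:\mathbb R^n\to\mathbb R^O$ *adapted* if, for every $b$, its coordinates in $O\cap I_b$ depend only on $Y_{\le b}$.

It suffices to prove the inequality for $\|\cdot\|_O$ with $r=1$, and then to concatenate the $r$ estimators. A block with fewer than $d$ coordinates may be padded with coordinates of mean zero, which changes none of the quantities in Lemma A.1.

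Let $(X,J)$ have a finitely supported law on the pairs $(\mu,j)$ with $\mathbb E\|\hat\mu_j-\mu\|_O^2<\infty$. If there is no such pair, there is nothing to prove. Given $(X,J)$, let $Y\sim\mathcal N(X,I_n)$. Define $a_i=\mathbb E[X_i|Y_{\le b}]$ for $i\in O\cap I_b$. This map is bounded and adapted.

The coordinates of $\hat\mu_J$ in $O\cap I_b$ are functions of $(Y_{\le b},J)$. Their squared error is therefore at least that of $\mathbb E[X|Y_{\le b},J]$ on these coordinates, and
$$\mathbb E\|a-X\|_O^2-\mathbb E\|\hat\mu_J-X\|_O^2\le\sum_{b=1}^B\mathbb E\big\|\mathbb E[X_{I_b}|Y_{\le b},J]-\mathbb E[X_{I_b}|Y_{\le b}]\big\|^2.$$
Apply Lemma A.1 to each term, conditionally on $Y_{<b}$. By the chain rule and $Be^{-L}\le1$, the sum is at most
$$C\kappa\Big(\sum_bI(J;Y_{I_b}|Y_{<b})+1\Big)=C\kappa\big(I(J;Y)+1\big)\le C\kappa\,\mathbb E\log\frac e{\pi_J}.$$
Lemma C.2, applied to the functionals $a\mapsto\mathbb E_\mu\|a-\mu\|_O^2$ indexed by $(\mu,j)$, gives one adapted estimator that satisfies all the inequalities. $\square$

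### A.2. Proof of Theorem 2

Keep the notation of A.1, and let $\lambda=C\bar\kappa(d,L)$ with $C$ large. We show that there is an adapted $a$ such that, for all $\mu$ and $j$,
$$\sqrt{\pi_j}\;\mathbb E_\mu\exp\Big(\frac{\|a-\mu\|_O^2-\|\hat\mu_j-\mu\|_O^2}\lambda\Big)\le e^2.\tag{A.1}$$
Markov's inequality at level $\delta\pi_j/r$, with a union bound over $j$ and over the $r$ partitions, then proves the theorem. By Lemma C.2, it suffices to prove (A.1) on average under a finitely supported law of $(X,J)$, with a bounded $a$ that may depend on this law.

We construct $a$ block by block, together with weights $\pi^b$ on the support of $J$. The weights $\pi^b$ depend on $Y_{\le b}$, and $\pi^0=\pi$. Let $R_b$ be the loss of $a$ minus the loss of $\hat\mu_J$ on $O\cap I_b$, and put
$$W_b=\exp\Big(\frac{R_1+\dots+R_b}\lambda\Big)\Big(\frac{\pi_J}{\pi^b_J}\Big)^{1/2},\qquad W_0=1.$$
Fix $Y_{<b}$, and tilt the posterior law of $(X,J)$ by $W_{b-1}$, which is a function of $(X,J,Y_{<b})$. Let $\mathbb E'$ denote the resulting expectation. Under it, we still have $Y_{I_b}=X_{I_b}+Z$ with independent noise. Let $\rho_j,p_j,\bar X,\bar X_J,\Gamma,\mathcal H$ be the objects of Lemma A.1 for this law. Set $a=\bar X$ on $O\cap I_b$, and let $\pi^b$ be the probability vector
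$$\pi_j^b\propto\big(\rho_j\,\pi_j^{b-1}\,p_j(Y_{I_b})\big)^{1/2}.$$

*The weights.* Let $A_{jk}=\int\sqrt{p_jp_k}\in[0,1]$. By the Cauchy–Schwarz inequality,
$$\mathbb E'\frac{\pi_J^{b-1}}{\pi_J^b}=\sum_{j,k}\big(\rho_j\rho_k\pi_j^{b-1}\pi_k^{b-1}\big)^{1/2}A_{jk}\le\Big(\sum_{j,k}\rho_j\rho_kA_{jk}\Big)^{1/2}=\Big(1-\frac{\mathcal H}2\Big)^{1/2}\le e^{-\mathcal H/4}.\tag{A.2}$$

*The loss.* Let $g$ and $u$ be the restrictions of $\hat\mu_J-\bar X$ and $X-\bar X$ to $O\cap I_b$. Then
$$R_b=2\langle g,u\rangle-\|g\|^2\le\|u\|^2.$$
Put $\Omega^2=32(d+L)$ and $t=2/\lambda$. We may assume that $t\Omega^2\le1/32$. Let $\tilde g=g\,\mathbf 1\{\|g\|\le2\Omega\}$. We claim that
$$e^{tR_b}\le1+t\Big(2\langle\tilde g,u\rangle-\frac{\|\tilde g\|^2}2\Big)+7e^{\|u\|^2/32}\,\mathbf 1\{\|u\|>\Omega\}.$$
There are three cases.

- If $\|u\|\le\Omega$ and $\|g\|>2\Omega$, then $R_b<0$.
- If $\|u\|\le\Omega$ and $\|g\|\le2\Omega$, then $|R_b|\le4\Omega\|g\|$. Use $e^x\le1+x+x^2$ for $|x|\le1$.
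- If $\|u\|>\Omega$, the second term on the right is at least $-6t\|u\|^2$, and the left side is at most $e^{t\|u\|^2}$.

Since $\tilde g$ is a function of $(Y_{I_b},J)$, conditioning on these variables replaces $u$ by the restriction of $\bar X_J-\bar X$. Thus $\mathbb E'[2\langle\tilde g,u\rangle-\|\tilde g\|^2/2]\le2\Gamma$. By Lemmas C.1(iii) and A.1, if the constant in $\lambda$ is large enough,
$$\mathbb E'e^{2R_b/\lambda}\le1+\frac{4\Gamma}\lambda+7e^{-L}\le\exp\Big(\frac{\mathcal H}4+8e^{-L}\Big).\tag{A.3}$$

Combining (A.2) and (A.3) by the Cauchy–Schwarz inequality gives $\mathbb E'[W_b/W_{b-1}]\le\exp(4e^{-L})$. Hence $\mathbb EW_b\le\exp(4e^{-L})\,\mathbb EW_{b-1}$, and $\mathbb EW_B\le e^{4/e}\le e^2$. Since $\pi_J^B\le1$, this is the averaged form of (A.1). $\square$

### A.3. Proof of Theorem 3

Let $L=L_*-2$, take the pair from Theorem 4(ii), and put $\varepsilon=\chi+e^{-L}$. Replace $\nu$ by $(\nu-\nu(\mathbb R^d)P)/2$. This centers $w$ and halves it. The new pair therefore has $\nu(\mathbb R^d)=0$, $\chi\le\varepsilon/4$ and $\mathcal D\ge c\kappa\varepsilon$. The measures $P_\pm=P\pm\nu$ are probability measures, with smoothed densities $p_\pm=p(1\pm w)$.

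*One bit.* Let $N=\lceil1/\varepsilon\rceil\le2e^L$. Draw a uniform sign $J$, and then $N$ independent blocks from $P_J$. Let $\hat\mu_\pm$ apply the posterior mean under $P_\pm$ to each block. These maps grow at most linearly, so their risks are finite, and $\hat\mu_J=\mathbb E[X|Y,J]$. The Bayes risk exceeds the average risk of $\hat\mu_J$ by
$$\Gamma=\frac12\int\frac{p_+^{\otimes N}p_-^{\otimes N}}{p_+^{\otimes N}+p_-^{\otimes N}}\sum_{b=1}^N\Big\|\nabla\log\frac{p_+}{p_-}(y_b)\Big\|^2dy.$$
For positive numbers, $\frac{xx'yy'}{xx'+yy'}\ge\frac{xy}{x+y}\min(x',y')$. Applying this to each term gives
$$\Gamma\ge N\int\frac{p\,\|\nabla w\|^2}{1-w^2}\;\cdot\int\min\big(p_+^{\otimes(N-1)},p_-^{\otimes(N-1)}\big).$$
We have $\int\sqrt{p_+p_-}\ge1-\chi$ and $(N-1)\chi\le1/4$. By Le Cam's inequality, the last integral is at least $\frac12(1-\chi)^{2(N-1)}\ge1/4$. Thus $\Gamma\ge N\mathcal D/4\ge c\kappa$.

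*Many bits.* Take $k=\lfloor\log_2M\rfloor$ independent copies of this construction. They use $dNk\le n$ coordinates. Set the remaining means and outputs to zero. The $2^k$ choices of signs define the estimators, which we repeat if necessary to obtain $M$ of them. Bayes risks add over independent copies. Hence, under the product prior, the average risk of every $\hat\mu$ exceeds that of $\hat\mu_J$ by at least $ck\kappa$. $\square$

### A.4. Proof of Proposition 1

We may assume that $n=d$, by setting the other means and outputs to zero and conditioning on the corresponding noise. We use a random code, as in [Pol94].

Let $\beta$ be the value of $\varphi$ on the sphere of radius $\sqrt d$, and let $v$ be the volume of the ball of that radius. By Stirling's formula, $\beta v\asymp d^{-1/2}$. Draw $K$ independent uniform points in a cube $U$ of volume $K/\beta$.

Fix $R\ge\sqrt d$ with $\mathbb P(\|Z\|\le R)\ge1/2$. Let $A$ be the set of $y\in U$ that are at distance at least $R$ from $\partial U$, and whose squared distance to the nearest point of the code lies in $[d/2,d]$. As $K\to\infty$,
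$$\frac{\mathbb E|A|}{|U|}\to\exp(-2^{-d/2}\beta v)-\exp(-\beta v)\ge\frac c{\sqrt d}.$$
Fix a code with $|A|\ge c|U|/\sqrt d$. Let $\hat\mu_1(y)$ be the nearest codeword, and let $\hat\mu_2(y)=y$. Let $X$ be a uniform codeword with probability $1/2$, and uniform on $U$ otherwise.

For $y\in A$, at least one of the following holds.

- $\|\hat\mu(y)-\hat\mu_1(y)\|^2\ge d/8$. On the event $X=\hat\mu_1(y)$, the excess loss is at least $d/8$. This event has joint density at least $\beta/(2K)=1/(2|U|)$ at $Y=y$.
- $\|\hat\mu(y)-y\|^2\ge d/8$. The excess loss over $\hat\mu_2$ is at least $d/8$ whenever $\langle\hat\mu(y)-y,X-y\rangle\le0$. This event has joint density at least $1/(8|U|)$ at $Y=y$.

Integrating over $A$ gives the claim on average over $X$, and hence for some $\mu$. $\square$

## Appendix B. The reverse Poincaré inequality

### B.1. Proof of Theorem 4(i)

We may assume that $P$ is finitely supported. Indeed, under increasingly fine quantizations of $(P,\nu)$, the quantity $\chi$ converges and $\mathcal D$ is lower semicontinuous by Fatou's lemma.

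Put $\varepsilon=\chi+e^{-L}$ and define, for $\operatorname{Re}s>-1$, the holomorphic function
$$\psi(s)=\int w\,(\nu*\varphi_{1+s}).$$
Here $w$ stays fixed while the noise variance changes. Integration by parts gives
$$\mathcal D=-\int w\,\nabla^2f+\frac12\int w^2\,\nabla^2p=-2\psi'(0)+\frac12\mathbb E[w(Y)^2V].$$
By Lemma C.1(ii), the last term is at most $C\omega\varepsilon$. It remains to show that $|\psi'(0)|\le C\kappa\varepsilon$. We do this with three bounds on $\psi$. Let $R_0=L/(8\omega)$, so that $R_0\le1/8$ and $dR_0^2\le L$.

*(a) On the disk $|s|\le R_0$.* Since $|w|\le1$,
$$|\psi(s)|\le\int|\varphi_{1+s}|=\Big(\frac{|1+s|}{\operatorname{Re}(1+s)}\Big)^{d/2}\le e^{d|s|^2}\le\varepsilon e^{2L}.$$

*(b) On the segment $0\le s\le R_0$.* Let $p_s=P*\varphi_{1+s}$ and $f_s=\nu*\varphi_{1+s}$. The Cauchy–Schwarz inequality gives $\int f_s^2/p_s\le\chi$, and hence $\psi(s)^2\le\chi\int w^2p_s$.

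The ratio $\ell=\varphi_{1+s}(Z)/\varphi(Z)$ satisfies $\ell\le e^{sV_+/2}$ and $\mathbb E\ell^2=(1-s^2)^{-d/2}\le e^L$. Splitting on the event $\{V>16\omega\}$ and using Lemma C.1(i), we get
$$\int w^2p_s=\mathbb E[w(Y)^2\ell]\le e^{8\omega s}\chi+e^{-L}.$$
Therefore $|\psi(s)|\le\varepsilon e^{4\omega s}$.

*(c) On the half-plane $\operatorname{Re}s>0$.* We use Davies' method of exponential weights [Dav89]. Let $\Omega^2=C(d+L)$. Define $\tilde\varphi(z)=\varphi(z)$ for $\|z\|\le\Omega$, and
$$\tilde\varphi(z)=(2\pi)^{-d/2}e^{-\Omega\|z\|+\Omega^2/2}\qquad\text{for }\|z\|>\Omega.$$
Then $\tilde\varphi\ge\varphi$ and $\|\nabla\log\tilde\varphi\|\le\Omega$. For $C$ large, polar coordinates and Stirling's formula give $\int(\tilde\varphi-\varphi)\le e^{-L}$. Hence $\tilde p=P*\tilde\varphi$ satisfies
$$\|\nabla\log\tilde p\|\le\Omega,\qquad\int w^2\tilde p\le\varepsilon,\qquad\int f^2/\tilde p\le\chi.$$
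The function $g_t=\nu*\varphi_{1+ts}$, $0\le t\le1$, has Gaussian decay and solves $\partial_tg_t=(s/2)\nabla^2g_t$. Therefore
$$\frac d{dt}\int\frac{|g_t|^2}{\tilde p}\le-\operatorname{Re}s\int\frac{\|\nabla g_t\|^2}{\tilde p}+\Omega|s|\int\frac{|g_t|\,\|\nabla g_t\|}{\tilde p}\le\frac{\Omega^2|s|^2}{4\operatorname{Re}s}\int\frac{|g_t|^2}{\tilde p}.$$
Grönwall's lemma and the Cauchy–Schwarz inequality give
$$|\psi(s)|\le\varepsilon\exp\Big(\frac{\Omega^2|s|^2}{8\operatorname{Re}s}\Big).$$

*First estimate.* By (a) and (b), Lemma C.3 applies to $\psi(s)e^{-4\omega s}/\varepsilon$ with $\alpha=\pi/2$, $R=R_0$ and $K=3L$. Put $\kappa_0=L^2/R_0=8L\omega$. Since $\omega|s|\le\sqrt{\kappa_0|s|}$ on the disk, we obtain
$$|\psi(s)|\le\varepsilon\exp\big(C\sqrt{\kappa_0|s|}\big),\qquad|s|\le R_0.\tag{B.1}$$
Cauchy's estimate on the circle $|s|=1/\kappa_0$ gives $|\psi'(0)|\le C\kappa_0\varepsilon$.

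*Second estimate.* Let
$$z=e\vee\frac{\kappa_0}{d+L},\qquad\alpha=\frac1{\log z},\qquad A=\frac{C(d+L)}{\alpha^2}.$$
For $C$ large, $A\ge8\omega$, and (c) gives $|\psi(s)e^{-As}|\le\varepsilon$ on the sector $|\arg s|\le\pi/2-\alpha$.

Suppose that $A<\kappa_0$. Put $K=\kappa_0/A\in(1,z]$ and $R=K/A$. We have $R\le R_0$ because $A\ge8\omega$. By (B.1), $|\psi(s)e^{-As}|\le\varepsilon e^{CK}$ for $|s|\le R$. Lemma C.3 now shows that $|\psi(s)e^{-As}|\le C\varepsilon$ on the circle of radius $\varrho=RK^{-1-2\alpha/\pi}$. Since
$$A\le1/\varrho=AK^{2\alpha/\pi}\le eA,$$
Cauchy's estimate gives $|\psi'(0)|\le CA\varepsilon$.

In all cases, then, $|\psi'(0)|\le C\varepsilon\min(\kappa_0,A)$. Since $z\le C(1\vee\sqrt{L^3/d})$, we have $A\le C\bar\kappa$. If $d\ge L$, then $\kappa_0\le C\sqrt{dL^3}$. If $d\le L$, then $\bar\kappa\le C\sqrt{dL^3}$. Hence $\min(\kappa_0,A)\le C\kappa$. $\square$

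### B.2. Proof of Theorem 4(ii) for $d\le L$

In this subsection and the next, we construct a pair and a number $\varepsilon\ge e^{-CL}$ such that
$$\chi\le\varepsilon,\qquad\mathcal D\ge c\,\kappa(d,L)\,\varepsilon.\tag{B.2}$$
Applying this with $L/C$ in place of $L$ proves the theorem. Both $\chi$ and $\mathcal D$ are homogeneous of degree one in $(P,\nu)$, so we may work with a finite measure $P$ and normalize at the end.

For $d\le L$ we have $\kappa\asymp L\log^2L$, and it suffices to give an example on the line. Let $m=\lfloor L\rfloor$ and $\Omega=\sqrt L$. With $G$ and $T$ from Lemma C.4, put
$$F(x)=G\Big(m\sinh\frac x{16m}\Big)=\sum_{|k|\le m}\gamma_ke^{kx/(16m)}.$$
By (C.2), $|F(x)|\le2e^{|x|/4}$ on $\mathbb R$. The $\gamma_k$ are the Fourier coefficients of $t\mapsto G(im\sin t)$. Hence (C.1) gives $S=\sum_k|\gamma_k|\le e^{CL}$, while $S\ge F(0)\ge3/4$.

With $\theta_k=k\Omega/(16m)$, define
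$$\nu=S^{-1}\sum_k\gamma_ke^{\theta_k^2/2}\delta_{\theta_k},\qquad P=|\nu|+e^{\Omega^2/2}(\delta_\Omega+\delta_{-\Omega}).$$
The mass of $P$ is at most $3e^{L/2}$, and
$$f(y)=S^{-1}\varphi(y)F(\Omega y),\qquad\varphi(y)e^{\Omega|y|}\le p(y)\le3\varphi(y)e^{\Omega|y|}.$$
It follows that $\chi\le C/(S^2\Omega)$.

On $[0,1/\Omega]$ we have $p\asymp1$. On this interval, $w$ takes values of alternating signs and modulus at least $c/S$ at $cT$ or more points. Its total variation there is at least $cT/S$, so the Cauchy–Schwarz inequality gives $\mathcal D\ge cT^2\Omega/S^2$. Since $T^2\Omega^2\ge cL\log^2L$, this proves (B.2).

### B.3. Proof of Theorem 4(ii) for $d\ge L$

We place many copies of one radial pair on a uniform background. The background hides the signed measure outside a sphere, which allows its density to be concentrated, in the relevant norm, just inside that sphere.

*A localized polynomial.* Put
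$$m=16\vee\big\lceil\sqrt{L^3/d}\,\big\rceil,\quad q=2\vee\lceil L/m\rceil,\quad N=5mq,\quad a=mq^2,\quad H=100a\vee\sqrt{dL}.$$
Then $N\asymp L$, $a\asymp L^2\wedge\sqrt{dL}$, $H\asymp\sqrt{dL}$ and $2N\le5a\le H/20$. With $G$ and $Q$ from Lemmas C.4 and C.5, let
$$F(u)=G\big(a(u-1)/20\big)\,Q(u)^{5m}.$$
This polynomial has degree at most $N$, and $F(1)\ge3/4$. The two lemmas and Bernoulli's inequality give
$$|F(u)|\le\frac2{1+a(1-u)/20}\quad(0\le u\le1),\qquad|F(u)|\le2u^{9a}\quad(u\ge1).\tag{B.3}$$
By (C.3) and Cauchy's estimate on $|u|=1$, its coefficients are bounded in modulus by $S=2\cdot7^N$.

*One cluster.* For $z\in\mathbb R^d$, put $\tau=(\|z\|^2-2d)/(4H)$ and $u=e^\tau$. Then $\varphi_2(z)=\varphi_*e^{-H\tau}$, where $\varphi_*$ is the value of $\varphi_2$ at radius $\sqrt{2d}$. Define
$$p_0=\varphi_2\sum_{k=N}^{2N}u^k,\qquad f_0=S^{-1}\varphi_2\,u^NF(u).$$
Each $\varphi_2u^k$ is a multiple of $\varphi_v$ with $v=2/(1-k/H)>1$. Its mass is
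$$\big[(1-k/H)e^{k/H}\big]^{-d/2}\le e^{dk^2/(2H^2)}\le e^{CL}.$$
Thus $p_0=P_0*\varphi$ and $f_0=\nu_0*\varphi$, where $|\nu_0|\le P_0$ and $P_0$ has mass $b\le e^{CL}$.

Let $\beta=(N+1)\varphi_*$, which is the value of $p_0$ at $\tau=0$, and let $\Lambda=S^{-2}/(N+1)$. Then
$$\frac{f_0^2}{p_0}\le\Lambda\varphi_2F(u)^2\quad(\tau\le0),\qquad\frac{f_0^2}\beta\le4\Lambda\varphi_2e^{-H\tau/2}\quad(\tau\ge0).$$
Under the law $\varphi_2$, the variable $\tau$ is distributed as $V/(2H)$, so its density is at most $CH/\sqrt d$. By (B.3), the range $-1\le\tau\le0$ contributes at most $C\Lambda H/(a\sqrt d)$ to the integral below. The range $\tau<-1$ contributes at most $C\Lambda/a^2$, and the range $\tau>0$ at most $C\Lambda/\sqrt d$. Therefore
$$\int\frac{f_0^2}{p_0\vee\beta}\le\varepsilon_0:=\frac{C\Lambda H}{a\sqrt d},\qquad\text{and}\qquad\varepsilon_0\ge e^{-CL}.\tag{B.4}$$

*Many clusters.* Choose $R\ge\sqrt{2d+32}$ with $\int_{\|z\|>R}p_0\le\varepsilon_0$. Let $U$ be a cube of volume $Kb/\beta$, and let $U'$ be the concentric cube of twice that volume. For a large enough integer $K$, we have $\mathbf 1_{U'}*\varphi\ge1/2$ within distance $R$ of $U$.

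Draw independent uniform points $x_1,\dots,x_K\in U$ and independent uniform signs $s_1,\dots,s_K$. Put
$$P=\sum_kP_0(\cdot-x_k)+2\beta\,\mathbf 1_{U'}\,dx,\qquad\nu=\sum_ks_k\,\nu_0(\cdot-x_k).$$
The mass of $P$ is $5Kb$. Averaging over the signs removes all cross terms:
$$\mathbb E\chi=\sum_k\mathbb E\int\frac{f_0(\cdot-x_k)^2}p,\qquad\mathbb E\mathcal D=\sum_k\mathbb E\int p\,\Big\|\nabla\frac{f_0(\cdot-x_k)}p\Big\|^2.$$
We have $p\ge p_0(\cdot-x_k)$ everywhere, and $p\ge\beta$ within distance $R$ of $x_k$. Hence (B.4) gives $\mathbb E\chi\le2K\varepsilon_0$.

*Variation along rays.* Fix $k$, the point $x_k$ and a unit vector $\theta$. Consider
$$g(\varrho)=\frac{f_0(\varrho\theta)}{p(x_k+\varrho\theta)}$$
on the interval of radii where $-1\le H\tau\le8$. This interval has length at most $C/\sqrt d$, and on it $\varrho^{d-1}\ge c(2d)^{(d-1)/2}$. We claim that the total variation of $g$ on this interval satisfies
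$$\mathbb E\,\mathrm{TV}(g)\ge c\,\frac{\varphi_*}{S\beta}\log m.\tag{B.5}$$

When $-1\le H\tau\le0$, we have $p_0\le e\beta$. The other clusters contribute at most $\beta$ to $\mathbb Ep$, and the background contributes at most $2\beta$. Thus $\mathbb E[1/p]\ge1/(6\beta)$ on this range. In particular, $\mathbb E|g|\ge\varphi_*/(8S\beta)$ at $\tau=0$. At $H\tau=8$, (B.3) gives $|g|\le2e^{-7}\varphi_*/(S\beta)$. Hence $\mathbb E\,\mathrm{TV}(g)\ge c\varphi_*/(S\beta)$, which proves (B.5) when $m$ is bounded by a constant.

Otherwise $d\le L^3$, so $H\asymp a$. As $H\tau$ ranges over $[-1,0]$, the argument $a(u-1)/20$ of $G$ covers an interval $[-c,0]\subset[-1,0]$. On this range,
$$Q(u)^{5m}\ge1-5a/H\ge1/2,\qquad\varphi_2u^N\ge\varphi_*.$$
So $g$ alternates in sign at $cT$ or more deterministic points, at each of which $\mathbb E|g|\ge c\varphi_*/(S\beta)$. Since $T\ge\frac14\log m$, (B.5) follows.

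*Conclusion.* Let $\Sigma$ be the area of the sphere of radius $\sqrt{2d}$. By Stirling's formula, $\Sigma\varphi_*\ge c$. Using polar coordinates, $p\ge\beta$, the Cauchy–Schwarz inequality along each ray and (B.5), we obtain
$$\mathbb E\mathcal D\ge cK\beta\,\Sigma\sqrt d\,\Big(\frac{\varphi_*\log m}{S\beta}\Big)^2\ge cK\Lambda\sqrt d\,\log^2m\ge cK\varepsilon_0\,\frac{da}H\log^2m.$$
Finally,
$$\frac{da}H\log^2m\asymp\big(d\wedge\sqrt{dL^3}\big)\,\overline{\log}^{\,2}(L^3/d)\asymp\kappa(d,L).$$
Therefore $\mathbb E\mathcal D\ge c\kappa\,\mathbb E(\chi+K\varepsilon_0)$, and some realization satisfies $\mathcal D\ge c\kappa(\chi+K\varepsilon_0)$. Dividing by the mass $5Kb$ gives (B.2). $\square$

## Appendix C. Technical lemmas

**Lemma C.1.** *Let $L\ge\log(ed)$.*

*(i) $\mathbb P(|V|>16\omega)\le2e^{-8L}$.*

*(ii) If $\mathbb E\xi^2\le d$, then $\mathbb E|\xi V|\le16\omega\,\mathbb E|\xi|+Ce^{-L}$.*

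*(iii) If $U$ is the difference of two conditional expectations of $Z$, then*
$$\mathbb E\big[e^{\|U\|^2/32}\,\mathbf 1\{\|U\|^2>32(d+L)\}\big]\le e^{-L}.$$

*Proof.* Part (i) follows from the bound $\mathbb P(|V|>2\sqrt{dx}+2x)\le2e^{-x}$ of [LM00, Lemma 1], with $x=8L$. For (ii), Hölder's inequality bounds the contribution of $\{|V|>16\omega\}$ by $C\sqrt d\cdot\sqrt d\cdot e^{-2L}\le Ce^{-L}$. For (iii), convexity gives $\mathbb Ee^{\|U\|^2/16}\le\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$, so the expectation is at most $e^{-d-L}2^{d/2}$. $\square$

The next lemma is a version of Wald's minimax theorem. The term *adapted* is defined in A.1.

**Lemma C.2.** *Let $\Phi_i(a)=\int F_i(a(y),y)\,dy$ be a family of functionals that are finite for bounded $a$, where each $F_i\ge0$ is continuous and convex in its first argument. Suppose that one of them is at least $c_1\int\|a\|^2d\gamma-c_2$, for some $c_1>0$, some $c_2\in\mathbb R$ and some finite measure $\gamma$ equivalent to Lebesgue measure. Let $t_i$ be real numbers. Suppose that for each finitely supported probability vector $\rho$ there is a bounded adapted $a$ with $\sum_i\rho_i\Phi_i(a)\le\sum_i\rho_it_i$. Then some adapted $a$ satisfies $\Phi_i(a)\le t_i$ for all $i$.*

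*Proof.* For $\epsilon>0$, let $\mathcal C_{i,\epsilon}$ be the set of adapted $a\in L^2(\gamma)$ with $\Phi_i(a)\le t_i+\epsilon$. These sets are convex, and they are closed by Fatou's lemma. They are therefore weakly closed, and one of them is bounded, hence weakly compact.

Any finite number of them have a common point. Otherwise, for finitely many indices $i$, the origin would lie outside the closure of the convex set
$$\{x:\ x_i\ge\Phi_i(a)-t_i\text{ for all these }i,\text{ for some bounded adapted }a\}.$$
A separating hyperplane would then give a vector $\rho$ violating the hypothesis. By compactness, all the sets $\mathcal C_{i,\epsilon}$ have a common point. $\square$

In A.1, we take for $\gamma$ a Gaussian law at which one of the risks is finite. In A.2, we take the measure with density $\exp(-\|\hat\mu_1(y)\|_O^2/\lambda-\|y\|^2/2)$.

**Lemma C.3.** *Let $0<\alpha\le\pi/2$ and $K\ge0$. Let $g$ be holomorphic near $\{|s|\le R\}$. Suppose that $|g|\le e^K$ on this disk, and that $|g|\le1$ on its intersection with the sector $|\arg s|\le\pi/2-\alpha$. Then, for $|s|\le R$,*
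$$\log|g(s)|\le CK\,(|s|/R)^{\pi/(\pi+2\alpha)}.$$

*Proof.* The map $\zeta=i(-s/R)^{\pi/(\pi+2\alpha)}$ sends the complement of the sector in the disk onto the upper half of the unit disk. The harmonic measure of the semicircle at $\zeta$ is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le C|\zeta|$. Apply the maximum principle to $\log|g|$. $\square$

We use Bernstein's growth bound: a polynomial $\Pi$ of degree at most $m$ satisfies
$$|\Pi(z)|\le(1+2|z|)^m\max_{[-1,1]}|\Pi|,\qquad z\in\mathbb C.\tag{C.3}$$
The next lemma reflects the logarithmic Markov factor of the weight $e^{-|x|}$, due to Nevai and Totik [NT86]. Its proof uses the generating function of the Meixner–Pollaczek polynomials.

**Lemma C.4.** *For each integer $m\ge16$ there are $T\ge\frac14\log m$ and a real polynomial $G$ of degree at most $m$ such that $|G(x)-\cos(Tx)|\le1/4$ on $[-1,1]$, and*
$$|G(z)|\le2e^m(1+2|z|/m)^m\quad(z\in\mathbb C),\tag{C.1}$$
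$$|G(x)|\le2(1+|x|/m)^{4m}\quad(x\in\mathbb R).\tag{C.2}$$

*Proof.* Write $e^{x\arctan z}=\sum_k\Pi_k(x)z^k$, where $\Pi_k$ is a polynomial of degree at most $k$. Since $|\operatorname{Re}\arctan z|<1$ on the unit disk, Cauchy's estimate gives $|\Pi_k(x)|\le e^{|x|}$ for real $x$.

Take $z=i(1-m^{-1/2})$. Then $\arctan z=iT$ with $T\ge\frac14\log m$. Let $G$ be the real part of the sum over $k\le m$. For real $x$,
$$|G(x)-\cos(Tx)|\le\sqrt m\,e^{-\sqrt m}e^{|x|}\le e^{|x|}/12.$$
This gives the first claim, and also $|G(x)|\le2e^{|x|}$. Applying (C.3) on $[-m,m]$ gives (C.1). For (C.2), use $e^t\le(1+t)^2$ when $t=|x|/m\le1$, and use (C.1) with $e(1+2t)\le(1+t)^4$ when $t\ge1$. $\square$

**Lemma C.5.** *For each integer $q\ge2$ there is a polynomial $Q$ of degree $q-1$ such that*
$$1-q^2(1-u)\le Q(u),\qquad0\le Q(u)\le\frac1{1+q^2(1-u)/20}\qquad(0\le u\le1),$$
*and $0\le Q(u)\le u^{q^2}$ for $u\ge1$.*

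*Proof.* Define $Q(\cos^2\theta)=D(\theta)^2$ for $0\le\theta\le\pi/2$, where
$$D(\theta)=\frac{\sin q\theta}{q\sin\theta}=\frac1q\sum_{l=0}^{q-1}\cos\big((q-1-2l)\theta\big).$$
The mean of $(q-1-2l)^2$ over $l$ lies in $[q^2/4,q^2/3]$. The inequalities $\cos x\ge1-x^2/2$ and $\theta\le\frac\pi2\sin\theta$ give $D\ge1-q^2\sin^2\theta/2$, and the lower bound follows.

If $q\theta\le\pi$, the inequality $\cos x\le1-2x^2/\pi^2$ on $[-\pi,\pi]$ gives $0\le D\le1-q^2\sin^2\theta/20$. If $q\theta\ge\pi$, then $q\sin\theta\ge2$ and $D^2\le(q\sin\theta)^{-2}$. In both cases the upper bound follows.

For $u=\cosh^2t$, the same formula with hyperbolic cosines gives $Q(u)\le\cosh^2(qt)\le(\cosh t)^{2q^2}$. $\square$
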